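\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}

\title{High-Dimensional Schatten $p$-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Vert\cdot\Vert_p$, $1\le p\le\infty$, be the Schatten $p$-norm on $m\times k$ matrices, with $m\le k$ and $d=mk$. We determine how close to equidistant $n=e^{\mathrm o(d)}$ such matrices can be. The least possible ratio of the largest to the smallest distance tends to $1$ when $\log n\ll k+m^2$, and it equals
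$$\max\big\{1,\ \sqrt2\,(\log n/d)^{1/p}\big\}+\mathrm o(1)$$
when $k+m^2\ll\log n\ll d$, uniformly in $p$. The same formula governs the least relative contrast in nearest neighbor search, over all data distributions. In particular, for the spectral norm on $m\times m^2$ matrices, the largest almost equilateral sets have $\exp(\Theta(d^{2/3}))$ points. The question whether every $d$-dimensional normed space contains exponentially many almost equidistant points thus has a negative answer for a classical norm, by a power of the dimension in the exponent.
\end{abstract}

\section{Introduction}
Let $1\le m\le k$ be integers and put $d=mk$. For a matrix $x\in\R^{m\times k}$ with singular values $s_1(x)\ge\dots\ge s_m(x)$, the Schatten $p$-norm is
$$\Vert x\Vert_p=\left(\sum_{i=1}^m s_i(x)^p\right)^{1/p},\qquad 1\le p<\infty,$$
and $\Vert x\Vert_\infty=s_1(x)$ is the spectral norm. On diagonal matrices these are the ordinary $p$-norms of vectors.

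Ordinary $p$-norms are subject to the {\it distance concentration phenomenon}: in high dimension, the nearest and the farthest points of a random sample are at almost the same distance from a query. This led \citet{BeGoRaSh99} to question the meaning of nearest neighbor search, and \citet{AgHiKe01} to look for a remedy in the choice of $p$. A rigorous analysis for vectors with i.i.d.~components was given by \citet{BiMa15}. They found the limit law of the gap between the largest and the smallest $p$-norm in a sample, and raised the question of what happens when the sample size $n$ grows with $d$. More recently, \citet{TyGrMiGo25} showed that for a broad class of product distributions the concentration is exponential in $d$, uniformly in $p$.

Behind these results lies a question about the norm alone. Is there a norm under which {\it every} large data set, whatever its distribution, has near and far points? Call the quotient of the largest by the smallest distance between distinct points of a finite set its {\it distance ratio}. In any $d$-dimensional space, a volume argument forces this ratio away from $1$ once the set has $e^{Cd}$ points. For the ordinary $p$-norms nothing better is true, since $e^{\mathrm o(d)}$ random sign vectors have distance ratio $1+\mathrm o(1)$ for all $p\geq1$ at once.

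The question has also been studied in the geometry of normed spaces, where sets with distance ratio close to $1$ are called {\it almost equilateral}. Such sets of exponential size exist for symmetric norms \citep{BaBeKa89}, for the Schatten classes of square matrices \citep{BaPeSc95}, and for uniformly convex norms \citep{ArBaVi98}. The last paper also proves that every norm admits exponentially many points with distance ratio at most $D$, for any fixed $D>\sqrt2$. Extending this to all $D>1$ is Problem 7 in the survey of \citet{Sw04}. A positive solution would mean that no norm resists concentration substantially better than the Euclidean one.

We show that the Schatten norms of {\it rectangular} matrices do resist it when $p$ is large, and we compute by how much. Let $\Delta_p(n)$ be the infimum of the distance ratio over all $n$-point subsets of $(\R^{m\times k},\Vert\cdot\Vert_p)$. Then $\Delta_p(n)$ is close to $1$ as long as $\log n$ is small compared with $k+m^2$. Beyond this scale, and until $\log n$ is of order $d$, it is close to
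\begin{equation}
\label{Dp}
D_p(n)=\max\left\{1,\ \sqrt2\left(\frac{\log n}{d}\right)^{1/p}\right\}.
\end{equation}
Taking $p=\infty$ and $k=m^2$, we find that any $\exp(Cd^{2/3})$ matrices already have distance ratio at least $\sqrt2-\varepsilon$, with $C$ depending only on $\varepsilon$.

Section 2 contains the two geometric facts that produce the constant $\sqrt2$. A large set in a ball of radius $r$ has two points at distance at most about $\sqrt2\,r$. On the other hand, for the spectral norm, a substantial part of any set fits in a ball whose radius is about half the diameter of the set. Section 3 combines these facts to obtain (\ref{Dp}), and derives the consequences for almost equilateral sets and for random queries. The proof of an information-theoretic lemma is deferred to Section 4.

\section{Packing and covering for Schatten $p$-norms}
\subsection{Packing}
We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, $\langle\cdot,\cdot\rangle$ for the associated inner product, and $\#A$ for the cardinality of $A$. Unless stated otherwise, balls and diameters refer to $\Vert\cdot\Vert_p$, and $1/\infty=0$. We use the standard properties of Schatten norms \citep[see][]{Bh97}: duality, monotonicity on positive semidefinite matrices, and H\"older's inequality $\Vert xy^\top\Vert_{p/2}\le\Vert x\Vert_p\Vert y\Vert_p$. For $p\ge2$ we set $\tau=m^{2/p}$, so that every matrix $x$ with $m$ rows satisfies
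\begin{equation}
\label{comp}
|x|^2\le \frac m\tau\,\Vert x\Vert_p^2\quad\text{and}\quad \Vert x\Vert_p\le\sqrt\tau\,\Vert x\Vert_\infty.
\end{equation}
Recall also that, for $0<\delta\le1$, any subset of the unit ball of an $N$-dimensional normed space contains a $\delta$-net with at most $(1+2/\delta)^N\le(3/\delta)^N$ points.

In Hilbert space, a large set in the unit ball has two points at distance at most about $\sqrt2$. Our first proposition extends this to Schatten norms. The point is that the required number of points does not depend on $k$.

\begin{proposition}
\label{pack}
For every $\varepsilon\in(0,1)$ there is a constant $C=C(\varepsilon)$ such that the following holds for all $p\in[2,\infty]$. If a finite set $A\subset\R^{m\times k}$ lies in a ball of radius $r$ and $\#A\ge\exp(Cm^2)$, then $A$ contains distinct points $x,y$ with
$$\Vert x-y\Vert_p\le(1+\varepsilon)\sqrt2\,r.$$
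\end{proposition}

\begin{proof}
We may assume that the ball is the unit ball. Fix a small $\delta>0$, suppose that $\#A\ge\exp(2m^2/\delta^2)$, and let $\lambda=m\tau/\delta^2$. The function
$$F(c)=\sum_{x\in A}e^{-\lambda|x-c|^2}$$
attains its maximum at some $c\in\R^{m\times k}$. Let $X$ and $Y$ be independent, each taking the value $x\in A$ with probability $e^{-\lambda|x-c|^2}/F(c)$. By (\ref{comp}), $F(c)\ge F(0)\ge e^{-m^2/\delta^2}\#A$. Hence
\begin{equation}
\label{atom}
\PP\{X=Y\}\le 1/F(c)\le e^{-m^2/\delta^2}\le\delta.
\end{equation}
The inequality $F(c+h/(2\lambda))\le F(c)$ reads
$$\E e^{\langle h,X-c\rangle}\le e^{|h|^2/(4\lambda)},\qquad h\in\R^{m\times k}.$$
Thus $\E X=c$, which implies $\Vert c\Vert_p\le1$, and $X-c$ is sub-Gaussian with variance factor $1/(2\lambda)$ in every direction.

Fix $y$ with $\Vert y\Vert_p\le1$, and choose a $k\times m$ matrix $O$ with orthonormal columns such that $y=yOO^\top$. The spectral norm of the $m\times m$ matrix $(X-c)O$ is at most twice the maximum of $u^\top(X-c)Ov$ over $u,v$ in a $1/4$-net of the unit sphere of $\R^m$. The maximal inequality for at most $81^m$ sub-Gaussian variables \citep[Section 2.5]{BoLuMa13} gives
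$$\E\Vert(X-c)O\Vert_\infty\le2\sqrt{\frac{m\log81}{\lambda}}\le\frac{5\delta}{\sqrt\tau}.$$
By H\"older's inequality and (\ref{comp}),
$$\E\Vert(X-c)y^\top\Vert_{p/2}\le\Vert yO\Vert_p\,\E\Vert(X-c)O\Vert_p\le5\delta.$$
Therefore the matrix $S=XY^\top-cc^\top=(X-c)Y^\top+c(Y-c)^\top$ satisfies $\E\Vert S\Vert_{p/2}\le10\delta$. Now
$$(X-Y)(X-Y)^\top+2cc^\top=XX^\top+YY^\top-S-S^\top,$$
and both terms on the left are positive semidefinite. It follows that $\E\Vert X-Y\Vert_p^2\le2+20\delta$. In view of (\ref{atom}), the smallest squared distance between distinct points of $A$ is at most $(2+20\delta)/(1-\delta)$. This is at most $2(1+\varepsilon)^2$ if $\delta$ is small enough.
\end{proof}

\subsection{Covering}
A set of diameter $1$ cannot be contained in a ball of radius less than $1/2$. In a Euclidean space of dimension $d$, an almost equilateral set of exponential size needs a radius of nearly $1/\sqrt2$, and so does each of its large subsets. The next proposition shows that the spectral norm behaves differently.

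\begin{proposition}
\label{cover}
For every $\varepsilon\in(0,1)$ there is a constant $C=C(\varepsilon)$ such that the following holds for all $p\in[4,\infty]$ and all integers $b\ge1$. For every finite set $A\subset\R^{m\times k}$, some ball of radius
$$(1+\varepsilon)\,(3b)^{1/p}\,\frac{\diam A}{2}$$
contains at least $\exp\big(-C(m^2+k+d/b)\big)\,\#A$ points of $A$.
\end{proposition}

We shall first prove an analogue for weighted Frobenius norms. Define $a\in[1,2]$ by $1/a+2/p=1$. Let $\cW$ be the convex set of positive semidefinite $m\times m$ matrices $W$ with $\Vert W\Vert_a\le1$, and write $|x|_W^2=\tr(Wxx^\top)$. Then
\begin{equation}
\label{dual}
\Vert x\Vert_p^2=\max_{W\in\cW}|x|_W^2,\qquad\text{and}\qquad \tr W\le\tau\ \text{ for all }W\in\cW.
\end{equation}

\begin{lemma}
\label{rot}
For every $\varepsilon\in(0,1)$ there is a constant $C=C(\varepsilon)$ with the following property. Let $p\in[4,\infty]$, let $b\ge1$ be an integer, and set $\kappa=(3b)^{1/p}$. Let $X$ be a random element of a finite set $A\subset\R^{m\times k}$ of diameter at most $1$. Then, for every map $W:A\to\cW$, there is a map $Q:A\to\conv A$ taking at most $\exp(C(m^2+k+d/b))$ values such that
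$$\E|X-Q(X)|^2_{W(X)}\le(1+\varepsilon)\frac{\kappa^2}{4}.$$
\end{lemma}

The idea is easiest to see for $p=\infty$. For a unit vector $u$, the combination of rows $u^\top X$ is specified to constant precision by $\mathrm O(k)$ bits. We can therefore resample $X$ inside $A$ while keeping this combination fixed and losing almost all memory of the orthogonal ones. Doing so repeatedly, while $u$ turns slowly to $-u$, leads to a point $X'\in A$ with $u^\top X'\approx-u^\top X$, after centering. The diameter must then be at least about twice the typical value of $|u^\top X|$.

That a sequence of projections on slowly turning directions acts as a rotation is familiar from the quantum Zeno effect \citep{AhVa80}. The preliminary choice of a partition below is the usual energy increment argument \citep[as in][]{FrKa99}.

\begin{proof}[Proof of Lemma \ref{rot}]
Fix a large integer $T$, and put $\delta=T^{-2}$ and $\theta=\pi/T$. Points of probability zero can be removed from $A$. We first treat a constant weight $W\in\cW$, which we may assume to be nonzero.

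\paragraph{Choice of a partition.} For a partition $\cP$ of $A$, let $v(\cP)=\E|X-\E(X\,|\,\cP)|_W^2$, a number in $[0,1]$. Set $j=\lceil m/b\rceil$ and $M=(3/\delta)^{jk}$. Starting from the trivial partition, replace $\cP$ by its common refinement $\cP\vee\cS$ with a partition $\cS$ having at most $M$ cells, whenever this lowers $v$ by more than $\delta$. The procedure stops after at most $1/\delta$ steps, at a partition $\cP$ with at most $M^{1/\delta}$ cells. Let $Z=X-\E(X\,|\,\cP)$, regarded as a function on $A$. Then $\Vert Z\Vert_p\le1$ and, by Pythagoras' theorem,
\begin{equation}
\label{pin}
\E\,\big|\E(Z\,|\,\cP\vee\cS)\big|_W^2=v(\cP)-v(\cP\vee\cS)\le\delta
\end{equation}
for every partition $\cS$ with at most $M$ cells.

\paragraph{Random combinations of rows.} Write $W=\sum_{l=1}^m w_le_le_l^\top$ with orthonormal $e_l$, and split $\{1,\dots,m\}$ into groups $J_1,\dots,J_j$ of size at most $b$. Let $U$ be the $j\times m$ matrix whose $i$-th row is $\sum_{l\in J_i}g_l\sqrt{w_l}\,e_l^\top$, where the $g_l$ are independent standard normal variables. Set $R(U)=\Vert U^\top U\Vert_a^{1/2}$. Since $\E U^\top U=W$, every $x\in\R^{m\times k}$ satisfies
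\begin{equation}
\label{U}
\E|Ux|^2=|x|_W^2\quad\text{and}\quad |Ux|\le R(U)\Vert x\Vert_p.
\end{equation}
The rows of $U$ are orthogonal, so
$$\Vert U^\top U\Vert_a^a=\sum_{i=1}^j\Big(\sum_{l\in J_i}w_lg_l^2\Big)^a\le b^{a-1}\sum_{l=1}^m w_l^a|g_l|^{2a}.$$
Interpolating between the second and fourth moments gives $\E|g_l|^{2a}\le3^{a-1}$. By Jensen's inequality,
\begin{equation}
\label{R}
\E R(U)^2\le(3b)^{(a-1)/a}=\kappa^2.
\end{equation}

\paragraph{Rotation.} Let $V$ be an independent copy of $U$, with $(U,V)$ independent of $X$. For $0\le t\le T$, define
$$U_t=\cos(t\theta)\,U+\sin(t\theta)\,V\quad\text{and}\quad V_t=-\sin(t\theta)\,U+\cos(t\theta)\,V.$$
For each $t$, the matrices $U_t$ and $V_t$ are independent copies of $U$. Moreover,
$$U_{t+1}=\cos\theta\,U_t+\sin\theta\,V_t\quad\text{and}\quad U_T=-U_0.$$
Put $f_t=U_tZ$. For any matrix-valued function $f$ of $(U,V,X)$, write $[f]=(\E|f|^2)^{1/2}$. By (\ref{U}), $[f_t]^2=v(\cP)\le1$.

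Fix a $\delta$-net, with at most $M$ points, of the Frobenius unit ball of $\R^{j\times k}$. Let $\cS_t$ be the partition of $A$ according to the net point nearest to $U_tZ/R(U_t)$, with ties broken in a fixed order. This partition depends on $U_t$ only. For fixed $(U,V)$, let $E_t$ denote conditional expectation given $\cP\vee\cS_t$, acting on functions on $A$. It is a contraction for $[\,\cdot\,]$.

As conditional expectation is the best approximation in mean square, (\ref{R}) gives $[E_tf_t-f_t]\le\delta\kappa$. Next, $E_t(V_tZ)=V_tE_tZ$, and $V_t$ is independent of $E_tZ$. Hence (\ref{U}) and (\ref{pin}) give $[E_t(V_tZ)]^2\le\delta$. From the identity
$$E_tf_{t+1}-f_t=\cos\theta\,(E_tf_t-f_t)-(1-\cos\theta)f_t+\sin\theta\,E_t(V_tZ)$$
and the fact that $\kappa\ge1$, we obtain
$$[E_tf_{t+1}-f_t]\le\delta\kappa+\frac{\theta^2}{2}+\theta\sqrt\delta\le\frac{10\kappa}{T^2}.$$
Let $K=E_0E_1\cdots E_{T-1}$. Since $f_T=-f_0$ and
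$$Kf_T-f_0=\sum_{t=0}^{T-1}E_0\cdots E_{t-1}(E_tf_{t+1}-f_t),$$
it follows that $[f_0+Kf_0]\le10\kappa/T$.

On the other hand, $K$ is a Markov kernel on $A$ that never leaves a cell of $\cP$. So $f_0(x)-Kf_0(x)$ is a convex combination of the matrices $U(Z(x)-Z(x'))=U(x-x')$, with $x'$ in the cell of $x$. Since $\diam A\le1$, (\ref{U}) and (\ref{R}) give $[f_0-Kf_0]\le\kappa$. Adding the two bounds, we conclude that
$$2\sqrt{v(\cP)}=2[f_0]\le\kappa\,(1+10/T).$$
For a constant weight we may therefore take $Q(X)=\E(X\,|\,\cP)$.

\paragraph{Variable weights.} Choose a $\delta$-net of $\cW$ for $\Vert\cdot\Vert_a$ with at most $(3/\delta)^{m^2}$ points, and split $A$ according to the net point nearest to $W(x)$. On each part, apply the above to the conditional law of $X$, with the net point as weight. This defines a map $Q$ with at most $(3/\delta)^{m^2}M^{1/\delta}$ values, and $jk\le k+d/b$. Since $\Vert X-Q(X)\Vert_p\le1$, replacing the net point by $W(X)$ changes the squared error by at most $\delta$. Thus
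$$\E|X-Q(X)|^2_{W(X)}\le\frac{\kappa^2}{4}(1+10/T)^2+\delta,$$
and it remains to take $T$ large in terms of $\varepsilon$.
\end{proof}

In Lemma \ref{rot} the weight is given before the map $Q$, whereas the maximizing weight in (\ref{dual}) depends on the error $X-Q(X)$. The next lemma, proved in Section 4, shows that this order can be reversed at the cost of a constant factor in the exponent.

\begin{lemma}
\label{info}
For every $\varepsilon\in(0,1)$ there is a constant $C=C(\varepsilon)$ with the following property. Let $p\in[4,\infty]$, $r>0$ and $L\ge m^2$, and let $X$ be uniform on a finite set $A\subset\R^{m\times k}$ of diameter at most $1$. Assume that for every map $W:A\to\cW$ there is a map $Q:A\to\conv A$, taking at most $e^L$ values, with
$$\E|X-Q(X)|^2_{W(X)}\le r^2.$$
Then some ball of radius $r+\varepsilon$ contains at least $e^{-CL}\#A$ points of $A$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{cover}]
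We may assume that $\diam A=1$. By Lemma \ref{rot}, the assumption of Lemma \ref{info} holds with $r=(1+\varepsilon/2)\kappa/2$ and with $L$ a constant multiple of $m^2+k+d/b$. Apply Lemma \ref{info} with $\varepsilon/4$ in place of $\varepsilon$, and note that $r+\varepsilon/4\le(1+\varepsilon)\kappa/2$.
\end{proof}

\section{Minimum and maximum distances}
We now turn to the least distance ratio
$$\Delta_p(n)=\inf_{A\subset\R^{m\times k},\ \#A=n}\ \frac{\max_{x,y\in A}\Vert x-y\Vert_p}{\min_{x,y\in A,\,x\ne y}\Vert x-y\Vert_p},$$
and compare it with the quantity $D_p(n)$ defined in (\ref{Dp}).

\begin{theorem}
\label{main}
For every $\varepsilon\in(0,1)$ there is a constant $C=C(\varepsilon)$ such that the following holds for all $1\le m\le k$, all $p\in[1,\infty]$ and all $n\ge2$.
\begin{enumerate}[$(i)$]
\item If $\log n\le(k+m^2)/C$, then $\Delta_p(n)\le1+\varepsilon$.
\item If $C(k+m^2)\le\log n\le d/C$, then $|\Delta_p(n)-D_p(n)|\le\varepsilon$.
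\end{enumerate}
\end{theorem}

The range in $(ii)$ is empty for vectors ($m=1$) and for square matrices ($m=k$), which is why the effect is absent from the cases studied earlier. It opens up when both $m$ and $k/m$ are large. In that range, $D_p(n)$ exceeds $1$ exactly when
$$p>2\log_2\frac{d}{\log n},$$
and from there it increases to $\sqrt2$ with $p$. For matrices it is thus the large values of $p$ that guarantee some contrast, whereas small values have been advocated for vectors \citep{AgHiKe01}.

The substance of the theorem is part $(ii)$. Part $(i)$ amounts to the Euclidean case and to the result of \citet{BaPeSc95} for square matrices, and we include a short proof for completeness.

\begin{proof}[Proof of Theorem \ref{main}]
Throughout, $\delta>0$ is chosen small in terms of $\varepsilon$, and then $C$ is chosen large in terms of $\delta$.

\paragraph{Proof of $(i)$.} Suppose first that $k\ge m^2$, so that $\log n\le2k/C<k\delta^2/4$. By Hoeffding's inequality and the union bound, there are $n$ vectors in $\{\pm k^{-1/2}\}^k$ whose pairwise inner products lie in $[-\delta,\delta]$. Place each of them in the first row of an otherwise zero matrix. On such matrices all Schatten norms equal the Euclidean norm, so the distance ratio is at most $\sqrt{(1+\delta)/(1-\delta)}$.

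Suppose now that $k<m^2$. Then $\log2\le\log n\le2m^2/C$, so $m$ is large and $\ell=\lfloor\delta m/4\rfloor$ is at least $\delta m/8$. Let $P_0$ and $P'$ be orthogonal projections of rank $\ell$ on $\R^m$, and let $P=OP_0O^\top$ with $O$ uniform on $SO(m)$. The variable $(\tr PP')^{1/2}=|P'OP_0|$ is a $1$-Lipschitz function of $O$, with second moment $\ell^2/m$. On $SO(m)$, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $2e^{-c_0mt^2}$, where $c_0>0$ is universal \citep[see][]{Le01}. Hence $\tr PP'\le4\ell^2/m\le\delta\ell$ with probability at least $1-2e^{-c_0\ell^2}$. By the union bound, there are $n$ projections of rank $\ell$ such that this inequality holds for all pairs.

For such a pair, $P-P'$ has at most $2\ell$ nonzero singular values. They lie in $[0,1]$, and
$$\sum_i s_i(P-P')\ge|P-P'|^2\ge2\ell(1-\delta).$$
Consequently $(1-\delta)(2\ell)^{1/p}\le\Vert P-P'\Vert_p\le(2\ell)^{1/p}$. Appending $k-m$ zero columns completes the proof of $(i)$.

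\paragraph{Proof of the lower bound in $(ii)$.} Apply Proposition \ref{cover} to an arbitrary $n$-point set, and then Proposition \ref{pack} to the points in the resulting ball, both with $\delta$ in place of $\varepsilon$. We obtain a constant $C_1=C_1(\delta)\ge1$ such that, for $p\in[4,\infty]$ and every integer $b\ge1$,
\begin{equation}
\label{key}
\log n\ge C_1\Big(m^2+k+\frac db\Big)\quad\Longrightarrow\quad\Delta_p(n)\ge\frac{\sqrt2}{(1+\delta)^2(3b)^{1/p}}.
\end{equation}
Let $\xi=(\log n)/d\le1/C$. There is nothing to prove if $D_p(n)=1$. Otherwise $p>2\log_2C$, so we may assume that $p\ge4$ and $(9C_1)^{1/p}\le1+\delta$. Take $b=\lceil2C_1/\xi\rceil\le3C_1/\xi$. The condition in (\ref{key}) holds when $C\ge2C_1$, and we get
$$\Delta_p(n)\ge\frac{\sqrt2\,\xi^{1/p}}{(1+\delta)^2(9C_1)^{1/p}}\ge\frac{D_p(n)}{(1+\delta)^3}.$$

\paragraph{Proof of the upper bound in $(ii)$.} The assumptions imply $k\ge C^2m$. Let $G$ be an $m\times k$ matrix with independent $N(0,1/k)$ entries. We use Gordon's bounds
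$$1-\sqrt{m/k}\le\E s_m(G)\le\E s_1(G)\le1+\sqrt{m/k}$$
\citep[Theorem II.13]{DaSz01}, together with Gaussian concentration and isoperimetry \citep{Le01}. For large $C$, the set $\mathcal B=\{x:\Vert x\Vert_\infty\le1+\delta\}$ satisfies $\PP\{G\in\mathcal B\}\ge1/2$. The norm $\Vert\cdot\Vert_1$ is $\sqrt m$-Lipschitz for the Frobenius norm, and $\E\Vert G\Vert_1\ge(1-\delta/2)m$. Therefore
$$\PP\{\Vert G\Vert_1<(1-\delta)m\}\le e^{-\delta^2d/8}\le n^{-3}.$$
By isoperimetry, the squared Frobenius distance from $G$ to $\mathcal B$ exceeds $6(\log n)/k=6\xi m$ with probability at most $n^{-3}$. This squared distance equals $\sum_i(s_i(G)-1-\delta)_+^2$. So, outside an event of probability $n^{-3}$, at most $B\xi m$ singular values of $G$ exceed $1+2\delta$, where $B=6/\delta^2$.

Let $\nu$ be the law of $G$ conditioned on $G\in\mathcal B$, and let $X,Y$ be independent with law $\nu$. The law of $(X-Y)/\sqrt2$ has density at most $4$ with respect to that of $G$. Moreover, all singular values of $X-Y$ are at most $2(1+\delta)$. Using $\Vert x\Vert_p\ge m^{1/p-1}\Vert x\Vert_1$, we see that with probability at least $1-8n^{-3}$,
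\begin{equation}
\label{pair}
1-\delta\le\frac{\Vert X-Y\Vert_p}{\sqrt2\,m^{1/p}}\le(1+2\delta)\big(1+B\xi2^{p/2}\big)^{1/p},
\end{equation}
the last factor being $\sqrt2$ when $p=\infty$.

Choose $p_0$ such that $(1+B)^{1/p_0}\le1+\delta$. If $p\ge p_0$, the last factor in (\ref{pair}) is at most $(1+B)^{1/p}D_p(n)\le(1+\delta)D_p(n)$. If $p<p_0$, it is at most $1+B2^{p_0/2}/C\le1+\delta$. By the union bound, with probability at least $1-8/n>0$, a sample of $n+1$ independent points from $\nu$ has distance ratio at most
$$\frac{(1+2\delta)(1+\delta)}{1-\delta}\,D_p(n).$$
Since $D_p(n)\le\sqrt2$, this is at most $D_p(n)+\varepsilon$ for small $\delta$.
\end{proof}

For the spectral norm, we obtain the size of the largest almost equilateral sets for every shape of matrix, up to a constant factor in the exponent.

\begin{corollary}
\label{equi}
Fix $D\in(1,\sqrt2)$. There are constants $c,C>0$, depending only on $D$, such that the following statements hold.
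\begin{enumerate}[$(i)$]
\item The largest cardinality $N$ of a subset of $(\R^{m\times k},\Vert\cdot\Vert_\infty)$ with distance ratio at most $D$ satisfies
$$c\,(k+m^2)\le\log N\le C\,(k+m^2).$$
\item For every $d\ge1$ there is a norm on $\R^d$ for which all sets with distance ratio at most $D$ have at most $\exp(Cd^{2/3})$ points.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bound in $(i)$ follows from Theorem \ref{main}$(i)$ and $N\ge2$. The upper bound is (\ref{key}) with $p=\infty$, $b=m$ and $\delta$ such that $\sqrt2(1+\delta)^{-2}>D$. For $(ii)$, let $m=\lceil d^{1/3}\rceil$ and restrict the spectral norm to any $d$-dimensional subspace of $\R^{m\times m^2}$.
\end{proof}

In particular, the assertion of Problem 7 in \citet{Sw04} is false. The norm in $(ii)$ does not depend on $D$, and by the result of \citet{ArBaVi98} recalled in the introduction, the statement cannot be extended to any $D>\sqrt2$.

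\begin{remark}
The proof of Theorem \ref{main}$(i)$ applies to every unitarily invariant norm on $\R^{m\times k}$. Indeed, such a norm is a multiple of the Euclidean norm on matrices of rank one. It is also monotone in the singular values and does not increase when they are averaged, so the norm of $P-P'$ lies between $1-\delta$ and $1$ times that of a projection of rank $2\ell$. Since $k+m^2\ge d^{2/3}$, the order $d^{2/3}$ in Corollary \ref{equi}$(ii)$ is the smallest possible among unitarily invariant norms on matrices of any shape. We do not know whether it is the smallest possible among all norms.
\end{remark}

We end the section by returning to nearest neighbor search. A query fixed at the origin sees no contrast when the data lie on a sphere, so we let the query be distributed like the data. For i.i.d.~random matrices $X_0,X_1,\dots,X_n$, the {\it relative contrast} is measured by
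$$\Gamma_n=\frac{\max_{1\le i\le n}\Vert X_i-X_0\Vert_p}{\min_{1\le i\le n}\Vert X_i-X_0\Vert_p},$$
with $\Gamma_n=\infty$ if the denominator vanishes. The following lower bound requires neither moments nor independence of the entries.

\begin{corollary}
\label{query}
For every $\varepsilon\in(0,1)$ there is a constant $C=C(\varepsilon)$ such that, if $p\in[1,\infty]$ and $C(k+m^2)\le\log n\le d/C$, then:
\begin{enumerate}[$(i)$]
\item for every distribution of $X_0$ on $\R^{m\times k}$, $\ \PP\{\Gamma_n\ge D_p(n)-\varepsilon\}\ge1-n^{-1/2}$;
\item for some distribution of $X_0$, $\ \PP\{\Gamma_n\le D_p(n)+\varepsilon\}\ge1-8/n$.
\end{enumerate}
\end{corollary}

\begin{proof}
The law $\nu$ in the proof of Theorem \ref{main} satisfies $(ii)$. For $(i)$, let $D=D_p(n)-\varepsilon$. We may assume that $D>1$, and then $p>2\log_2C$. Set $n'=\lceil n^{1/3}\rceil$. Since $D_p(n')\ge3^{-1/p}D_p(n)$, Theorem \ref{main}$(ii)$ shows that, for large $C$,
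\begin{equation}
\label{sub}
\Delta_p(n')>D_p(n)-\varepsilon/2\ge(1+\varepsilon/4)D.
\end{equation}
For $0\le i\le n$, let $r_i=\min_{l\ne i}\Vert X_l-X_i\Vert_p$. Call the index $i$ {\it flat} if $r_i>0$ and $\max_l\Vert X_l-X_i\Vert_p\le Dr_i$. If $i$ is flat, the diameter of the whole sample lies between $r_i$ and $2Dr_i\le3r_i$. The flat indices can therefore be split into at most $K=K(\varepsilon)$ classes, within each of which $r_i$ varies by a factor at most $1+\varepsilon/4$. The points of one class are distinct and have distance ratio at most $(1+\varepsilon/4)D$. By (\ref{sub}), there are at most $n'-1\le n^{1/3}$ of them. By exchangeability,
$$\PP\{\Gamma_n\le D\}=\PP\{0\text{ is flat}\}\le\frac{Kn^{1/3}}{n+1}.$$
This is at most $n^{-1/2}$ for large $C$, because $\log n\ge C$.
\end{proof}

\section{Proof of Lemma \ref{info}}
We reveal information about $X$ in rounds, each time in the direction in which the current estimate of $X$ is worst. The information gained is then compared with the information contained in $Q(X)$. Comparisons of this kind are used in the analysis of Bayesian sequential learning \citep[see, e.g.,][]{DoVa18}.

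Mutual information is denoted by $I$ and measured in nats. We need one fact about the Gaussian channel. Let $\zeta$ be a bounded random vector and let $Y=\sqrt m\,\zeta+g$, where $g$ is an independent standard Gaussian vector. Then, for every constant vector $z$,
\begin{equation}
\label{mmse}
\frac m2\,\E|\zeta-\E(\zeta\,|\,Y)|^2\le I(\zeta;Y)\le\frac m2\,\E|\zeta-z|^2.
\end{equation}
Indeed, by the formula of \citet{GuShVe05}, $I(\zeta;Y)$ is half the integral over $s\in[0,m]$ of the minimum mean square error in estimating $\zeta$ from $\sqrt s\,\zeta+g$, and this error is nonincreasing in $s$.

We may assume that $r\le1$ and, after a translation, that $0\in A$. Thus $\Vert X\Vert_p\le1$. Set
$$\delta=\varepsilon^2/4,\qquad h=\sqrt{\delta\tau/m},\qquad T=\Big\lceil\frac{6L}{m\delta}\Big\rceil\le\frac{7L}{m\delta}.$$

First we associate with each $W\in\cW$ a random vector $u\in\R^m$ that has few possible values. Write $W=\sum_lw_le_le_l^\top$ with orthonormal $e_l$, and form $\sum_l\pm\sqrt{w_l}\,e_l$ with independent random signs. This vector has second moment matrix $W$ and squared length $\tr W\le\tau$. Round each of its coordinates, independently and without bias, to one of the two nearest points of $h\mathbb Z$, and call the result $u$. Then $\E uu^\top-W$ is diagonal with entries in $[0,h^2]$. By (\ref{comp}),
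\begin{equation}
\label{round}
|z|_W^2\le\E|u^\top z|^2\le|z|_W^2+\delta\qquad\text{whenever }\Vert z\Vert_p\le1.
\end{equation}
Also, $|u|\le\sqrt\tau+h\sqrt m\le2\sqrt\tau$. So $u/h$ is an integer vector of squared length at most $4m/\delta$. Hence $u$ belongs to a fixed set, not depending on $W$, of cardinality at most
\begin{equation}
\label{count}
e^{4m/\delta}\Big(\sum_{i\in\mathbb Z}e^{-i^2}\Big)^m\le e^{5m/\delta}.
\end{equation}

We now define the rounds. Let $\cF_0$ be trivial and $c_0=\E X$. For $1\le t\le T$, use (\ref{dual}) to choose, in a measurable way, a weight $W_t\in\cW$ with
$$|X-c_{t-1}|_{W_t}=\Vert X-c_{t-1}\Vert_p.$$
Draw $u_t$ from $W_t$ as above, using fresh randomness, and put
$$Y_t=\sqrt m\,u_t^\top X+g_t,\qquad\cF_t=\sigma(u_1,Y_1,\dots,u_t,Y_t),\qquad c_t=\E(X\,|\,\cF_t),$$
where the $g_t$ are fresh standard Gaussian row vectors in $\R^k$. Since $c_t\in\conv A$, we always have $\Vert X-c_t\Vert_p\le1$.

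By (\ref{round}), and because $u_t$ is $\cF_t$-measurable,
$$\E\Vert X-c_{t-1}\Vert_p^2\le\E|u_t^\top(X-c_{t-1})|^2=\E|u_t^\top(X-c_t)|^2+\E|u_t^\top(c_t-c_{t-1})|^2.$$
Martingale increments are orthogonal, so (\ref{comp}) gives
$$\sum_{t=1}^T\E|u_t^\top(c_t-c_{t-1})|^2\le4\tau\,\E|X|^2\le4m.$$
Let $I_t=I(X;Y_t\,|\,\cF_{t-1},u_t)$. The left inequality in (\ref{mmse}), applied conditionally on $(\cF_{t-1},u_t)$, shows that $\E|u_t^\top(X-c_t)|^2\le2I_t/m$. Thus
\begin{equation}
\label{loss}
\sum_{t=1}^T\E\Vert X-c_{t-1}\Vert_p^2\le\frac2m\sum_{t=1}^TI_t+4m.
\end{equation}

To bound the sum of the $I_t$, define
$$W(x)=\frac1T\sum_{t=1}^T\E(W_t\,|\,X=x),\qquad x\in A.$$
This matrix belongs to $\cW$ by convexity. Let $Q$ be the map that the assumption of the lemma provides for these weights. By the chain rule,
$$I_t=I(Q(X);Y_t\,|\,\cF_{t-1},u_t)+I(X;Y_t\,|\,Q(X),\cF_{t-1},u_t).$$
Summed over $t$, the first terms contribute at most $I(Q(X);\cF_T)\le L$. By the right inequalities in (\ref{mmse}) and (\ref{round}), the second term is at most
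$$\frac m2\,\E|u_t^\top(X-Q(X))|^2\le\frac m2\Big(\E|X-Q(X)|_{W_t}^2+\delta\Big).$$
The average over $t$ of $\E|X-Q(X)|_{W_t}^2$ equals $\E|X-Q(X)|^2_{W(X)}$, which is at most $r^2$. Substituting into (\ref{loss}) and using $L\ge m^2$, we get
$$\frac1T\sum_{t=1}^T\E\Vert X-c_{t-1}\Vert_p^2\le r^2+\delta+\frac{2L/m+4m}{T}\le r^2+2\delta.$$

Consequently, one of $c_0,\dots,c_{T-1}$, say $c$, satisfies $\E\Vert X-c\Vert_p^2\le r^2+\varepsilon^2/2$. By Markov's inequality, the event $\mathcal E=\{\Vert X-c\Vert_p\le r+\varepsilon\}$ has probability
$$\PP(\mathcal E)\ge1-\frac{r^2+\varepsilon^2/2}{(r+\varepsilon)^2}\ge\frac{\varepsilon^2}{8}.$$
On the other hand, $c$ carries little information about $X$. By (\ref{mmse}) with $z=0$ and (\ref{round}), $I_t\le m(1+\delta)/2\le m$. Together with (\ref{count}) and the chain rule, this yields
$$I(X;c)\le I(X;\cF_T)\le T\Big(\frac{5m}{\delta}+m\Big)\le\frac{42L}{\delta^2}.$$

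Finally, let $\beta$ be the largest fraction of $A$ contained in a ball of radius $r+\varepsilon$. If $X$ and $c$ were independent, $\mathcal E$ would have probability at most $\beta$. The data processing inequality for relative entropy, applied to the indicator of $\mathcal E$, therefore gives
$$I(X;c)\ge\PP(\mathcal E)\log\frac1\beta-\log2.$$
Combining the last three displays, we find that
$$\log\frac1\beta\le\frac{8}{\varepsilon^2}\Big(\frac{42L}{\delta^2}+\log2\Big)\le C(\varepsilon)\,L,$$
which is the assertion of the lemma. \qed

\begin{thebibliography}{99}

\bibitem[Aggarwal et~al.(2001)]{AgHiKe01}
C.~C. Aggarwal, A.~Hinneburg, and D.~A. Keim. On the surprising behavior of distance metrics in high dimensional space. In {\em Database Theory -- ICDT 2001}, pages 420--434. Springer, 2001.

\bibitem[Aharonov and Vardi(1980)]{AhVa80}
Y.~Aharonov and M.~Vardi. Meaning of an individual ``Feynman path''. {\em Physical Review D}, 21:2235--2240, 1980.

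\bibitem[Arias-de-Reyna et~al.(1998)]{ArBaVi98}
J.~Arias-de-Reyna, K.~Ball, and R.~Villa. Concentration of the distances in finite dimensional normed spaces. {\em Mathematika}, 45:245--252, 1998.

\bibitem[Bastero et~al.(1989)]{BaBeKa89}
J.~Bastero, J.~Bernu\'es, and N.~Kalton. Embedding $\ell_\infty^n$-cubes in finite dimensional 1-subsymmetric spaces. {\em Revista Matem\'atica de la Universidad Complutense de Madrid}, 2:47--52, 1989.

\bibitem[Bastero et~al.(1995)]{BaPeSc95}
J.~Bastero, A.~Pe\~na, and G.~Schechtman. Embedding $\ell_\infty^n$-cubes in low dimensional Schatten classes. In {\em Geometric Aspects of Functional Analysis (Israel, 1992--1994)}, pages 5--11. Birkh\"auser, 1995.

\bibitem[Beyer et~al.(1999)]{BeGoRaSh99}
K.~Beyer, J.~Goldstein, R.~Ramakrishnan, and U.~Shaft. When is ``nearest neighbor'' meaningful? In {\em Database Theory -- ICDT'99}, pages 217--235. Springer, 1999.

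\bibitem[Bhatia(1997)]{Bh97}
R.~Bhatia. {\em Matrix Analysis}. Springer, 1997.

\bibitem[Biau and Mason(2015)]{BiMa15}
G.~Biau and D.~M. Mason. High-dimensional $p$-norms. In {\em Mathematical Statistics and Limit Theorems}, pages 21--40. Springer, 2015. arXiv:1311.0587.

\bibitem[Boucheron et~al.(2013)]{BoLuMa13}
S.~Boucheron, G.~Lugosi, and P.~Massart. {\em Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[Davidson and Szarek(2001)]{DaSz01}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces, Vol.~I}, pages 317--366. North-Holland, 2001.

\bibitem[Dong and Van~Roy(2018)]{DoVa18}
S.~Dong and B.~Van~Roy. An information-theoretic analysis for Thompson sampling with many actions. In {\em Advances in Neural Information Processing Systems 31}, 2018.

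\bibitem[Frieze and Kannan(1999)]{FrKa99}
A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. {\em Combinatorica}, 19:175--220, 1999.

\bibitem[Guo et~al.(2005)]{GuShVe05}
D.~Guo, S.~Shamai, and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. {\em IEEE Transactions on Information Theory}, 51:1261--1282, 2005.

\bibitem[Ledoux(2001)]{Le01}
M.~Ledoux. {\em The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem[Swanepoel(2004)]{Sw04}
K.~J. Swanepoel. Equilateral sets in finite-dimensional normed spaces. arXiv:math/0406264, 2004.

\bibitem[Tyukin et~al.(2025)]{TyGrMiGo25}
I.~Y. Tyukin, B.~Grechuk, E.~M. Mirkes, and A.~N. Gorban. When fractional quasi $p$-norms concentrate. arXiv:2505.19635, 2025.

\end{thebibliography}

\end{document}
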